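# Which Behavior Densities Let Offline Reinforcement Learning Reach the In-Support Optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy control methods for offline reinforcement learning (RL) estimate the behavior density and optimize inside the region that it marks as safe. We determine exactly which density models make the best in-support return attainable when the dynamics and the bounded rewards are arbitrary. States and actions lie in unit cubes, the horizon $H\ge2$ is fixed, and the data are independent trajectories of a Markov behavior policy. The state–action density at each step belongs to a known class $\mathcal P$ of bounded densities.

We prove that the in-support optimal value can be estimated consistently if and only if $\mathcal P$ satisfies an *adversarial* condition. A consistent algorithm whose policies have densities exists if and only if $\mathcal P$ satisfies a *hybrid* condition, which adds a one-sided likelihood-ratio requirement. In that case an algorithm based on explicit behavior densities succeeds. For the densities in a regular function algebra, such as a Hölder space or $L^\infty$, the hybrid condition holds exactly when the density can be estimated at some rate, however slow. The results are asymptotic, and we make no claim of computational efficiency.

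## 1 Introduction

Reinforcement learning normally improves a policy by trying it out. Offline RL has only logged experience, so an optimizer may be drawn toward out-of-distribution (OOD) actions whose consequences were never observed. One family of methods responds by lowering value estimates (Kumar et al., 2020). Another, known as policy control, keeps the learned policy within the support of the behavior policy (Fujimoto et al., 2019; Wu et al., 2022).

Zhang et al. (2023) argue that policy control should rest on an explicit behavior density. Their method, CPED, fits a Flow-GAN (Grover et al., 2018) with a hybrid of adversarial and likelihood losses. Their Theorem 4.1 gives a rate for this estimator on Sobolev classes. Their Theorem 4.2 then asserts that the constrained policy reaches the optimal value on the support, with no function class for the values.

The step from the first statement to the second is delicate. Density guarantees are averages over the data, while an optimal policy can concentrate on a vanishing fraction of the data. This raises a basic question:

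> *What must be known about the behavior density for offline RL to reach the in-support optimum in every MDP?*

We answer it for any fixed horizon $H\ge2$, trajectory data, and any class $\mathcal P$ of bounded state–action densities on a unit cube. Our contributions are as follows.

- **Two exact characterizations (Theorem 4.1).** The optimal in-support value is consistently estimable exactly under a condition (Adv). It is attainable by an algorithm whose policies have densities exactly under a stronger condition (Hyb). Both conditions involve $\mathcal P$ alone.
- **Explicit densities lose nothing asymptotically.** Whenever any such algorithm is consistent on $\mathcal P$, so is Algorithm 1, which controls the policy through explicit behavior densities.
- **A rate is sufficient, and for function algebras it is necessary (Theorem 4.2).** Any density estimation rate implies (Hyb). The converse holds when $\mathcal P$ consists of all densities in a regular function algebra.
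- **Avoiding OOD points is not enough (Proposition 5.1).** No algorithm is consistent on the densities within $1\pm\eta$ of uniform, although these have no OOD points at all.

## 2 Related Work

**Value Function Approximation.** Finite-sample theory for offline RL combines coverage with realizability or completeness assumptions (Xie and Jiang, 2021; Zhan et al., 2022). Several natural combinations are known to be insufficient (Foster et al., 2022; H. Liu et al., 2026). Those lower bounds concern guarantees that are uniform over instances. We use no value function class, and our negative results apply even when the speed of convergence may depend on the instance.

**Policy Control Method.** The closest positive result is that of Y. Liu et al. (2020), who threshold an estimated state–action density. Their finite-sample bounds require a total variation guarantee for the density, bounded occupancy densities for all policies, and a completeness assumption. Our guarantee is only asymptotic, but it needs neither of the last two assumptions and replaces the first by the weakest possible one. Consistency results for weighting methods appear in Kallus (2018) and Y. Liu et al. (2022). We use trajectory importance sampling (Precup et al., 2000) and the familiar check that importance weights should average to one (Swaminathan and Joachims, 2015).

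**Behavior Density Estimation and Consistency.** Regression is universally consistent (Stone, 1977). So is density estimation, although it has no universal rate (Devroye, 1983). Blanchard et al. (2023) characterize universal consistency for online contextual bandits.

The closest negative result is that of Robins and Ritov (1997). They hide a correlation between rough propensities and outcomes, and so rule out *uniformly* consistent estimation of a fixed mean. Our lower bound uses their mechanism, but rules out pointwise consistency and applies to every class that violates our condition.

Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). The countable covers in our conditions are modeled on those of Jayne et al. (1992). We extract such a cover from an algorithm by the standard argument for the Banach–Mazur game (Oxtoby, 1980). We know of no earlier characterization of the density models that permit consistent offline RL.

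## 3 Density Controlled Offline RL Framework

### 3.1 Offline RL Problem Settings

Let $\mathcal S$ and $\mathcal A$ be unit cubes of positive dimension, let $\Omega=\mathcal S\times\mathcal A=[0,1]^d$, and fix $H\ge2$. An MDP has an initial distribution, Borel transition kernels $T_h$, and random rewards $R_h\in[0,1]$ with Borel means $r_h(s,a)$. Deterministic transitions are allowed. Policies are Markov, and $J(\pi)=\mathbb E^\pi\sum_{h=1}^H R_h$.

Let $\mathcal P$ be a nonempty set of probability densities on $\Omega$. Each is bounded, but there need not be a common bound. We factor a density as $\mu(s,a)=\rho(s)\beta(a|s)$, with $\beta=1$ where $\rho=0$.

**Definition 3.1 (Offline instance).** A *$\mathcal P$-instance* $\theta$ is an MDP together with a behavior policy under which $(s_h,a_h)$ has a density $\mu_h=\rho_h\beta_h\in\mathcal P$ for every $h$. The data are $n$ independent trajectories, each with law $P_\theta$. The *in-support optimum* is
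$$V^*=\sup\{J(\pi):\ \pi_h(\cdot|s)\ll\beta_h(\cdot|s)\text{ for all }h,s\}.$$

Procedures are measurable, may be randomized, and may depend on $\mathcal P$. A value estimator is *consistent on $\mathcal P$* if $\hat V_n\to V^*$ in probability in every $\mathcal P$-instance. An algorithm is *consistent on $\mathcal P$* if its output satisfies $(V^*-J(\hat\pi_n))_+\to0$ in the same sense. An algorithm is *density-valued* if the action distributions it outputs have Lebesgue densities, as those of every in-support policy do.

We write $f_j\rightharpoonup f$ when the $f_j$ are uniformly bounded and $\int f_j\psi\to\int f\psi$ for all $\psi\in L^1$. It suffices to test monomials $\psi$. For uniformly bounded densities, this is convergence in Wasserstein distance. We use two standard facts.

- **(W1)** Every uniformly bounded sequence has a weakly convergent subsequence.
- **(W2)** Tensor products of weakly convergent sequences converge weakly.

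### 3.2 Adversarial and Hybrid Conditions on the Behavior Density

Let $q(a|s)$ be a model of the behavior policy. A *tilt* of $q$ is a bounded Borel function $g\ge0$ on $\Omega$ with $\int gq\,da=1$ for all $s$. Thus $gq$ is a policy, and $g$ is its importance weight under the model. For a true behavior policy $\beta'$ and a number $K\ge1$, define two functions of the state:
$$\mathsf A(g,q,\beta')=\Big|\int g(\beta'-q)\,da\Big|,\qquad \mathsf L_K(g,q,\beta')=\int g\,(q-K\beta')_+\,da .$$
The first is an adversarial discrepancy with discriminator $g$. The second charges the policy for actions whose likelihood the model overstates by more than a factor $K$.

**Definition 3.2 (Stability).** Let $\mathcal Q\subset\mathcal P$ be uniformly bounded. An *imitation from $\mathcal Q$* consists of densities $\mu_j=\rho_j\beta_j\in\mathcal Q$ and $\mu=\rho\beta\in\mathcal P$, and Borel functions $\zeta_j,\zeta:\mathcal S\to[0,1]$, such that
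$$\mu_j\rightharpoonup\mu,\qquad \zeta_j\mu_j\rightharpoonup\zeta\mu,\qquad \int\zeta\mu>0 .$$
Put $\nu_j=\zeta_j\rho_j/\int\zeta_j\rho_j$ and $\nu=\zeta\rho/\int\zeta\rho$. The class $\mathcal Q$ is *$(\epsilon,K)$-stable* if, for every imitation from $\mathcal Q$ and every tilt $g$ of $\beta$,
$$\limsup_{j\to\infty}\int(\mathsf A+\mathsf L_K)(g,\beta,\beta_j)\,\nu_j\,ds\le\epsilon. \tag{1}$$

Here $\zeta_j$ selects a subpopulation of states, such as the one produced by a policy's earlier actions. Stability says that if the data look like $\mu$, both overall and on that subpopulation, then $\beta$ is a safe model to use there.

**Definition 3.3.** The class $\mathcal P$ satisfies **(Hyb)** if, for every $\epsilon>0$, it is a countable union of uniformly bounded subclasses, each of which is $(\epsilon,K)$-stable for some $K$. The constant $K$ may depend on the subclass. The class satisfies **(Adv)** if the same holds with $\mathsf L_K$ deleted from (1).

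The two terms play different roles. The adversarial error must be made arbitrarily small, while the likelihood need only be right up to a finite factor and in one direction.

### 3.3 Policy Optimization with Explicit Behavior Densities

Assume (Hyb). For each $k\in\mathbb N$, take a cover of $\mathcal P$ with $\epsilon=1/k$. Among its first $m$ members, let $\mathcal Q_{k,m}$ be the union of those with $K\le m$. Since $\mathsf L_K$ decreases in $K$, passing to subsequences shows that $\mathcal Q_{k,m}$ is $(1/k,m)$-stable. These classes increase to $\mathcal P$ as $m\to\infty$. Let $\Theta_{k,m}$ be the set of $\mathcal Q_{k,m}$-instances.

A *step function* is rational-valued and constant on the cells of a dyadic partition. A *proposal* consists of positive step functions $(q_h,g_h)_{h\le H}$, where $q_h$ is a conditional density and $g_h$ is a tilt of $q_h$. Enumerate the proposals, starting with $q_h=g_h=1$. For proposal $i$, put
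$$\pi^i_h=g_hq_h,\qquad W_h=\prod_{t\le h}g_t(s_t,a_t),\qquad B_i=\prod_{h}\|g_h\|_\infty,$$
with $W_0=1$. Define its weighted return, density error and hybrid error by
$$v_i=\mathbb E_\theta\Big[W_H\sum_hR_h\Big],\qquad e_i=2B_i\sum_h\|\rho_hq_h-\mu_h\|_1,$$
$$D_{i,K}(\theta)=\sum_h\mathbb E_\theta\big[W_{h-1}\,(\mathsf A+\mathsf L_K)(g_h,q_h,\beta_h)(s_h)\big].$$
Let $D_i$ be the last sum without $\mathsf L_K$. We have $\|g_h\|_\infty\ge1$ and $\mathsf A+\mathsf L_K\le2\|g_h\|_\infty\int|q_h-\beta_h|\,da$, so
$$D_i\le D_{i,K}\le e_i. \tag{2}$$

Let $\varphi_1,\varphi_2,\dots$ list the monomials in the coordinates of a trajectory. The metric $\mathsf d(P,P')=\sum_l2^{-l}|\int\varphi_l\,d(P-P')|$ metrizes convergence in distribution. Write $\hat P_n$ for the empirical law of the trajectories.

> **Algorithm 1**
>
> 1. Estimate each $\mu_h$ by the histogram on the finest dyadic grid with at most $\sqrt n$ cells.
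> 2. For each $i\le n$ with $B_i\le n^{1/4}$, compute the empirical mean $\hat v_i$ for $v_i$, the histogram plug-in $\hat e_i$ for $e_i$, and
> $$u_{i,n}=\sup\Big\{\big(D_{i,m}(\theta')-2H/k\big)_+:\ k,m\le i,\ \theta'\in\Theta_{k,m},\ \mathsf d(P_{\theta'},\hat P_n)<n^{-1/4}\Big\},$$
> where $\sup\emptyset=0$.
> 3. Let $i_n$ be the first maximizer of $\hat v_i-2H(\hat e_i+u_{i,n})$.
> 4. Output the policy $\hat\pi_n=\pi^{i_n}$ and the maximum score $\hat V_n$.

The penalty $u_{i,n}$ is lower semicontinuous in the data, so the algorithm is measurable. For a given instance and accuracy, this penalty controls all but finitely many proposals. The penalty $\hat e_i$ controls the remaining ones. Under (Adv) alone, we use the same algorithm with $D_i$ in place of $D_{i,m}$.

## 4 Theoretical Analysis

Section 4.1 gives the characterization, and Section 4.2 relates it to rates of density estimation.

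### 4.1 Convergence to the In-Support Optimum

**Theorem 4.1.** *In the setting of Section 3.1, let $\mathcal P$ be any nonempty class of bounded densities and let $H\ge2$.*

*(a) A value estimator consistent on $\mathcal P$ exists if and only if (Adv) holds. In that case Algorithm 1 satisfies $\hat V_n\to V^*$ almost surely.*

*(b) A density-valued algorithm consistent on $\mathcal P$ exists if and only if (Hyb) holds. In that case Algorithm 1 satisfies, almost surely,*
$$J(\hat\pi_n)\to V^*,\qquad \mathbb P^{\hat\pi_n}\big(\mu_h(s_h,a_h)=0\text{ for some }h\big)\to0 .$$

*(c) If (Adv) fails, then no algorithm is consistent on $\mathcal P$, whether or not it is density-valued.*

Sufficiency is proved in Appendix A and necessity in Appendix B.

**Remark 4.1.** No convexity, closedness or measurability of $\mathcal P$ is assumed. The conditions do not involve $H$, so a density model that works for two steps works for every finite horizon.

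### 4.2 Density Estimation Rates and Consistency

We say that $\mathcal P$ *admits a rate* if there are an estimator $\hat\mu_n$ and numbers $\epsilon_n\downarrow0$ such that $\|\hat\mu_n-\mu\|_1=O_{\mathbb P}(\epsilon_n)$ under independent sampling from each $\mu\in\mathcal P$. The implied constants may depend on $\mu$.

A *regular function algebra* is a Banach space $X$ with $C^\infty(\Omega)\subset X\subset L^\infty(\Omega)$ whose unit ball is closed in $L^1$ and which satisfies, for some constant $c$,
$$\|f\|_\infty\le c\|f\|_X,\qquad \|f_1f_2\|_X\le c\|f_1\|_X\|f_2\|_X .$$

**Theorem 4.2.** *(a) If $\mathcal P$ admits a rate, then (Hyb) holds.*

*(b) Let $\mathcal P$ consist of all densities in a regular function algebra $X$. For $H\ge2$, the following are equivalent:*

1. *some density-valued algorithm is consistent on $\mathcal P$;*
2. *$\mathcal P$ admits a rate;*
3. *the unit ball of $X$ is compact in $L^1$.*

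The proof is in Appendix C.

**Remark 4.2.** By Pinsker's inequality, a KL bound like the one stated by Zhang et al. (2023) gives a rate. Such a bound therefore makes the in-support optimum attainable from trajectories. The algorithm that attains it here is Algorithm 1. We do not analyze the CPED updates, which use separate transitions and discounting.

## 5 Examples

Theorem 4.2(b) gives consistency for Hölder spaces, for Sobolev spaces of order above $d/2$, and for bounded functions of bounded variation. It rules out consistent density-valued algorithms for $L^\infty$. The next examples show why general classes need the finer conditions of Theorem 4.1. The proof is in Appendix D.

**Proposition 5.1.** *For any $0<\eta<1$, the following hold.*

| | Class $\mathcal P$ | (Adv) | (Hyb) |
|---|---|---|---|
| (i) | densities with $1-\eta\le\mu\le1+\eta$ | fails | fails |
| (ii) | continuous densities | fails | fails |
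| (iii) | strictly positive continuous densities | holds | holds |
| (iv) | bounded densities that do not depend on $s$ | holds | fails |

*Moreover, class (iii) admits no rate.*

In (i), the support is all of $\Omega$ and the density is known to any prescribed relative accuracy, yet every algorithm fails on some fixed instance. Class (iii) shows that the converse of Theorem 4.2(a) is false for general classes. Class (iv) shows that the likelihood term in (Hyb) is not redundant.

## 6 Conclusion and Future Work

For finite-horizon trajectory data with bounded state–action densities, we identified exactly what a density model must provide. Adversarial accuracy decides whether the in-support optimum can be estimated. Together with a one-sided likelihood bound, it decides whether a density-valued algorithm can attain that optimum.

Several cases remain open. For algorithms that may output deterministic or other singular policies, we show only that (Adv) is necessary and (Hyb) is sufficient. We also do not characterize the cases of a single step, an infinite horizon, unbounded densities, or unlinked transitions.

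# Appendix

## A Convergence of Algorithm 1

Fix a $\mathcal P$-instance $\theta$ and assume (Hyb). Under (Adv), Sections A.1–A.3 apply with every $\mathsf L$ term deleted.

### A.1 Preliminaries

Set $V_{H+1}=0$ and $Q_h=r_h+T_hV_{h+1}$. Let $V_h(s)$ be the essential supremum of $Q_h(s,\cdot)$ under $\beta_h(\cdot|s)$, and put $\Delta_h=V_h-Q_h$. Telescoping gives, for every policy,
$$\mathbb EV_1(s_1)-J(\pi)=\sum_h\mathbb E^\pi\Delta_h(s_h,a_h). \tag{A.1}$$
Under an in-support policy, $\Delta_h\ge0$ almost surely. For $\pi_h\propto e^{\lambda_hQ_h}\beta_h$, the $h$th term tends to zero as $\lambda_h\to\infty$ with the earlier parameters fixed. Hence $V^*=\mathbb EV_1(s_1)$, and $V^*$ is approached by tilts of $\beta$ that are bounded away from zero.

For proposal $i$, define the in-support policy $\tilde\pi^i_h=g_h\beta_h/\int g_h\beta_h\,da$.

**Lemma A.1.** *As measures on the history through $(R_h,s_{h+1})$, the measure $W_hP_\theta$ and the law under $\tilde\pi^i$ differ by at most $D_i$ in total variation norm. In particular, $|v_i-J(\tilde\pi^i)|\le HD_i$.*

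*Proof.* The measures agree for $h=0$. At step $h$ they are extended by the action kernels $g_h\beta_h$ and $\tilde\pi^i_h$ respectively, and then by a common probability kernel. Since
$$\int|g_h\beta_h-\tilde\pi^i_h|\,da=\Big|\int g_h\beta_h\,da-1\Big|=\mathsf A(g_h,q_h,\beta_h),$$
the distance grows by at most $\mathbb E_\theta[W_{h-1}\mathsf A]$. Summing over the steps proves the claim. ∎

### A.2 A good proposal has small penalties

**Lemma A.2.** *For every $\eta>0$ there is a proposal $i$ such that $v_i\ge V^*-\eta$, $e_i\le\eta$, and $\limsup_nu_{i,n}\le\eta$ whenever $\mathsf d(\hat P_n,P_\theta)\to0$.*

*Proof.* Choose tilts $g_h^\circ$ of $\beta_h$ and a rational $\tau>0$ with $\tau\le g^\circ_h\le1/\tau$ and $J(g^\circ\beta)>V^*-\eta$. Approximate $\beta_h$ in $L^1(\Omega)$ by positive step conditional densities $q_h$. Approximate $g_h^\circ$ in $L^1(\Omega)$ by step functions $\bar g_h$ with values in $[\tau,1/\tau]$, and set $g_h=\bar g_h/\int\bar g_hq_h\,da$.

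Along these proposals, $g_h\le\tau^{-2}$ and $g_h\to g_h^\circ$ in measure. Therefore $v_i\to J(g^\circ\beta)$, $e_i\to0$, $\mathbb E_\theta W_h\to1$, and
$$c_i:=\sum_h\mathbb E_\theta\Big[W_{h-1}\int\big(2|g_h-g_h^\circ|\beta_h+g_h|q_h-\beta_h|\big)\,da\Big]\to0 .$$
Fix one with $v_i\ge V^*-\eta$, with $e_i,c_i\le\eta$, and with $\mathbb E_\theta W_h\le2$ for all $h$.

The penalty $u_{i,n}$ involves only finitely many pairs $(k,m)$. It therefore suffices to show that if $\theta_j\in\Theta_{k,m}$ and $\mathsf d(P_{\theta_j},P_\theta)\to0$, then
$$\limsup_jD_{i,m}(\theta_j)\le2H/k+\eta. \tag{A.2}$$

Fix $h$, and write $\mu_j=\rho_j\beta_j$ for the step-$h$ density of $\theta_j$. Let $\zeta_j(s)=\mathbb E_{\theta_j}[W_{h-1}\mid s_h=s]/B_i$, and define $\zeta$ in the same way from $\theta$. Because the behavior policy is Markov,
$$\mathbb E_{\theta_j}[W_{h-1}\psi(s_h,a_h)]=B_i\int\psi\,\zeta_j\mu_j .$$
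The function $W_{h-1}$ is continuous outside a $P_\theta$-null set, so the left side converges for continuous $\psi$. The densities are uniformly bounded, and hence $\zeta_j\mu_j\rightharpoonup\zeta\mu_h$. Likewise $\mu_j\rightharpoonup\mu_h$.

This is an imitation from $\mathcal Q_{k,m}$ with $0<B_i\int\zeta\mu_h\le2$. Stability gives
$$\limsup_j\mathbb E_{\theta_j}\big[W_{h-1}(\mathsf A+\mathsf L_m)(g_h^\circ,\beta_h,\beta_j)\big]\le2/k .$$
At every state we also have
$$(\mathsf A+\mathsf L_m)(g_h,q_h,\beta_j)\le(\mathsf A+\mathsf L_m)(g^\circ_h,\beta_h,\beta_j)+\int\big(|g_h-g^\circ_h|(\beta_j+\beta_h)+g_h|q_h-\beta_h|\big)\,da .$$
The $W_{h-1}$-weighted mean of the last integral is the integral of a fixed bounded function against $\zeta_j\mu_j$. It converges to the $h$th term of $c_i$. Summing over $h$ proves (A.2). ∎

### A.3 Convergence of the value

Almost surely, the following three statements hold.

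1. For all large $n$, $\mathsf d(\hat P_n,P_\theta)<n^{-1/4}$. This follows from $\mathbb E\,\mathsf d(\hat P_n,P_\theta)\le n^{-1/2}$ and the bounded differences inequality.
2. The maximum of $|\hat v_i-v_i|$ over the proposals considered tends to zero. This follows from Hoeffding's inequality and a union bound.
3. For each fixed $i$, $\hat e_i\to e_i$. Indeed, the $L^1$ bias of the histogram vanishes. Its stochastic $L^1$ error has mean at most $n^{-1/4}$ and concentrates by bounded differences.

Work on this event. Lemma A.2 gives $\liminf_n\hat V_n\ge V^*$.

Put $p_n=\hat e_{i_n}+u_{i_n,n}$. Fix $k$, and choose $m(k)$ with $\theta\in\Theta_{k,m(k)}$. For large $n$, the instance $\theta$ is admissible in the supremum defining $u_{i,n}$ for every $i\ge\max\{k,m(k)\}$. For the finitely many other $i$, we use (2) and statement 3. Together these give
$$D_{i_n,m(k)}(\theta)\le p_n+2H/k+o(1). \tag{A.3}$$
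By Lemma A.1 and statement 2,
$$\hat V_n\le J(\tilde\pi^{i_n})-Hp_n+2H^2/k+o(1).$$
Since $J(\tilde\pi^{i_n})\le V^*$ and $k$ is arbitrary, we conclude that
$$\hat V_n\to V^*,\qquad J(\tilde\pi^{i_n})\to V^*,\qquad p_n\to0. \tag{A.4}$$
This proves sufficiency in Theorem 4.1(a).

### A.4 Convergence of the policy

Write $\tilde\pi_n=\tilde\pi^{i_n}$. By (2), (A.3) and (A.4), we have $D_{i_n}\to0$ and $\limsup_nD_{i_n,m(k)}\le2H/k$. We prove by induction on $h$ that, for any Borel sets $E_n\subset\Omega$,
$$\mathbb P^{\tilde\pi_n}\big((s_h,a_h)\in E_n\big)\to0\quad\Longrightarrow\quad\mathbb P^{\hat\pi_n}\big((s_h,a_h)\in E_n\big)\to0. \tag{A.5}$$

Let $f_n(s)=\hat\pi_{n,h}(\{a:(s,a)\in E_n\}\mid s)$, and define $\tilde f_n$ likewise from $\tilde\pi_n$. From $q_h\le K\beta_h+(q_h-K\beta_h)_+$ and $f_n\le1$, we obtain
$$f_n\le K\tilde f_n+K\min\{\mathsf A,1\}+\mathsf L_K,$$
where the discrepancies are those of proposal $i_n$ at step $h$. Since $0\le\mathsf L_K\le1$, Lemma A.1 gives
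$$\mathbb E^{\tilde\pi_n}\min\{\mathsf A,1\}\le2D_{i_n},\qquad \mathbb E^{\tilde\pi_n}\mathsf L_K\le D_{i_n,K}.$$
Take $K=m(k)$, and let first $n$ and then $k$ tend to infinity. This yields $\mathbb E^{\tilde\pi_n}f_n(s_h)\to0$.

For $h=1$, the two state laws coincide and (A.5) follows. For $h>1$, the bounded variable $(T_{h-1}f_n)(s_{h-1},a_{h-1})$ tends to zero in probability under $\tilde\pi_n$. By the induction hypothesis it also does so under $\hat\pi_n$, which proves (A.5).

By (A.1) and (A.4), each $\Delta_h$ tends to zero in probability under $\tilde\pi_n$. By (A.5), the same holds under $\hat\pi_n$. Equation (A.1) then gives $J(\hat\pi_n)\to V^*$. Applying (A.5) to $E_n=\{\mu_h=0\}$ completes the proof of sufficiency in Theorem 4.1(b). ∎

## B Necessity of the conditions

We construct two-step instances. For $H>2$, append steps with zero reward whose state–action pairs are drawn independently from a fixed member of $\mathcal P$.

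Suppose that some procedure is consistent on $\mathcal P$. It is either an algorithm or a value estimator, and in the latter case we clip it to $[0,H]$. Fix a rational $\epsilon\in(0,1)$ and put $\kappa=\epsilon/32$. For a bounded function $f$ on $\Omega$, let $f^\vee(s)$ be the Lebesgue essential supremum of $f(s,\cdot)$.

For each density, we keep adding arms that mislead the procedure. Consistency forces this process to stop at one of countably many finite designs. We then show that the densities which stop at a given design form a stable class.

### B.1 A countable family of designs

Fix $\mu^0=\rho^0\beta^0\in\mathcal P$. Let $U(s,a)$ be the distribution function of the first action coordinate under $\beta^0(\cdot|s)$, evaluated at that coordinate of $a$. Under $\beta^0(\cdot|s)$, the variable $U$ is uniform on $[0,1]$.

A *design* $z$ has the following parts.

- There are finitely many *arms* $(I_t,Y_t,x_t)$, $t\le T$. The $I_t\subset(0,1/2)$ are disjoint nonempty open intervals with rational endpoints. Each $Y_t\subset\mathcal S$ is a finite union of dyadic cubes, and each $x_t\in[0,1]$ is rational. The first arm is always $((1/4,1/2),\mathcal S,1-\kappa)$.
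- There is a step function $r:\Omega\to[0,1/2]$.
- There are a rational $y\in[1-\kappa,1)$, an integer $N\ge1$, and a rational $\delta>0$ such that $(0,\delta)$ meets no $I_t$.

There are countably many designs. For $\mu=\rho\beta\in\mathcal P$, put $\xi_t=1_{Y_t}\rho/\rho(Y_t)$. The design *fits* $\mu$ if
$$|I_t|\le2^{-t}\rho(Y_t)\quad\text{and}\quad x_t+\int r^\vee\xi_t\le y\qquad\text{for all }t. \tag{B.1}$$

In that case we define an instance $\theta(z,\mu)$ with Bernoulli rewards. Draw $(s_1,a_1)$ from $\mu^0$. If $U\in I_t$, the first reward has mean $x_t$ and $s_2$ has density $\xi_t$. If $U$ lies in no $I_t$, the first reward is zero and $s_2$ has density
$$\xi_0=\frac{\rho-\sum_t|I_t|\xi_t}{1-\sum_t|I_t|},\qquad 0\le\xi_0\le2\rho .$$
Then $a_2\sim\beta(\cdot|s_2)$, and the second reward has mean $r(s_2,a_2)$. The pair $(s_2,a_2)$ has density $\mu$, so this is a $\mathcal P$-instance.

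A design $z'$ *extends* $z$ if it adds one arm with interval inside $(0,\delta)$, changes $r$ only over a set of states of measure at most $\delta/2$, and has $\delta'\le\delta/2$ and $N'>N$.

A design *fools the procedure at $\mu$* if it fits $\mu$ and, in $\theta(z,\mu)$,
$$\mathbb EJ(\hat\pi_N)<1-2\kappa\quad\text{(algorithm)},\qquad\mathbb E\hat V_N>1+\kappa\quad\text{(estimator)}. \tag{B.2}$$
A design is *terminal for $\mu$* if it fits $\mu$ and none of its extensions fools the procedure at $\mu$.

**Lemma B.1.** *Every $\mu\in\mathcal P$ has a terminal design.*

*Proof.* A one-arm design with $r=0$ fits $\mu$. If no design is terminal, we can build successive extensions $z_1,z_2,\dots$, each of which fools the procedure at $\mu$. Before extending $z_l$, we may decrease $\delta_l$ as much as we wish.

Let $\theta_\infty$ be the $\mathcal P$-instance built from all the arms and the second-step reward $\limsup_lr_l$. It differs from $\theta(z_l,\mu)$ in three ways:

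- it has extra arms inside $(0,\delta_l)$;
- its density $\xi_0$ differs by at most $4\delta_l$ in $L^1$;
- its second-step reward differs over a set of states of measure at most $\delta_l$.

So there is a constant $C_l$, depending only on $\mu$ and the arms of $z_l$, with the following two properties. The laws of $N_l$ trajectories differ by at most $C_lN_l\delta_l$ in total variation. The return of any policy differs by at most $C_l\delta_l+2\mathbb P^\pi(0<U<\delta_l)$.

In $\theta(z_l,\mu)$, the mean of this last probability for $\pi=\hat\pi_{N_l}$ tends to zero with $\delta_l$. We can therefore choose each $\delta_l$ so small that (B.2) holds in $\theta_\infty$ at every sample size $N_l$.

The first arm gives $V^*(\theta_\infty)\ge1-\kappa$. Letting $l\to\infty$ in (B.1) for each fixed arm gives $V^*(\theta_\infty)\le1$. Since $N_l\to\infty$, the procedure is inconsistent in $\theta_\infty$, a contradiction. ∎

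### B.2 Terminal designs give stable classes

For a design $z$ and $m\in\mathbb N$, let
$$\mathcal Q=\{\mu\in\mathcal P:\ \|\mu\|_\infty\le m,\ z\text{ is terminal for }\mu\}.$$
By Lemma B.1, these countably many classes cover $\mathcal P$. Put $\omega=(1-y)/4\le\epsilon/128$ and $K=1/\omega$. The next lemma proves necessity in Theorem 4.1(a) and (b), and also proves (c).

**Lemma B.2.** *For every imitation from $\mathcal Q$ and every tilt $g$ of its limit $\beta$,*
$$\limsup_j\int\mathsf A(g,\beta,\beta_j)\,\nu_j\le\epsilon/2 .$$
*If the procedure is a density-valued algorithm, the same bound holds for $\mathsf L_K$.*

*Proof.* Suppose not, and let $F_j$ be the offending discrepancy. We call the two possibilities Case A and Case L. We pass to subsequences freely, so assume $\lim_j\int F_j\nu_j>\epsilon/2$. We will extend $z$ to a design that fools the procedure at some $\mu_j$.

**Step 1: localization.** Partition $\mathcal S$ into dyadic cubes of measure at most $\min\{\delta/2,\ \omega\min_t|I_t|/m\}$. Some cube $S$ satisfies
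$$\lim_j\int_SF_j\zeta_j\rho_j>\frac\epsilon2\int_S\zeta\rho .$$
The integral on the right is positive, because the $F_j$ are uniformly bounded. Multiply $\zeta_j$ and $\zeta$ by $1_S$.

For fixed $j$, the function $\zeta_j$ is a weak limit of indicators of subsets of $S$. Choose $Z_j\subset S$ such that $|\int(1_{Z_j}-\zeta_j)\mu_j\psi|\le1/j$ when $\psi$ is $F_j$ or one of the first $j$ monomials. We may thus assume that $\zeta_j=1_{Z_j}$.

**Step 2: misleading rewards.** In each case we choose functions $f_j:\Omega\to[0,1/2]$. By (W1), we can then assume
$$1_{Z_j}\mu_jf_j\rightharpoonup\zeta\mu\bar f$$
for some $\bar f:\Omega\to[0,1/2]$. We take a version that vanishes where $\zeta\mu=0$ and satisfies $\bar f\le\bar f^\vee$ everywhere. The apparent value of these rewards is $\bar v=\int\bar f^\vee\nu$.

*Case A.* Put $w_j=\int g\beta_j\,da$ and $f_j(s,a)=\frac12 1\{w_j(s)>1\}$. Here $F_j=|w_j-1|$ and $\int w_j\nu_j\to1$, so $\lim_j\int(w_j-1)_+\nu_j>\epsilon/4$. Also,
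$$\bar v\ge\iint\bar f g\beta\,\nu=\lim_j\int f_jw_j\nu_j=\lim_j\Big[\int f_j\nu_j+\frac12\int(w_j-1)_+\nu_j\Big].$$
Hence
$$\limsup_j\int f_j^\vee\nu_j<\bar v-\epsilon/8. \tag{B.3}$$

*Case L.* Put $O_j=\{K\beta_j<\beta\}$. By (W1), assume $1_{Z_j}\rho_j1_{O_j}\rightharpoonup\zeta\rho\,\phi$ on $\Omega$, where $0\le\phi\le1$. Since $F_j\le\int g\beta1_{O_j}\,da$ and $g\beta\in L^1(\Omega)$, we have $\iint\phi\,g\beta\,\nu>\epsilon/2$. So the set
$$G=\{\phi>\epsilon/2,\ \zeta\mu>0\}$$
has positive measure. Restrict $Z_j$ and $\zeta$ to the states at which the section of $G$ has positive measure, and renormalize $\nu_j$ and $\nu$.

Let $f_j=\frac12 1_{G\setminus O_j}$. On $O_j$ we have $\mu_j\le\rho_j\beta/K$, so $\bar f\ge\frac12(1-1/K)$ almost everywhere on $G$. Therefore
$$\bar v\ge\tfrac12-\omega,\qquad \nu_jf_j\rightharpoonup\nu\underline f,\qquad\underline f:=\tfrac12 1_G(1-\phi)\le\tfrac12-\tfrac\epsilon4<\bar v-\tfrac\epsilon8. \tag{B.4}$$

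**Step 3: indistinguishable instances.** Choose a rational interval $I$ with closure in $(0,\delta)$ and with $|I|<2^{-T-1}\int\zeta\rho$. Choose a rational $x$ such that
$$x+\bar v\in(y+\omega,\,y+2\omega)\quad\text{(algorithm)},$$
$$x+\bar v-\epsilon/8\in(y+\omega,\,y+2\omega)\quad\text{(estimator)}.$$
An estimator occurs only in Case A, where $\bar v>\epsilon/8$. Thus $x\in[0,1]$ in both situations.

Let $r_j$ equal $f_j$ over $Z_j$, $\bar f$ over $S\setminus Z_j$, and $r$ elsewhere. Let $\bar r$ equal $\bar f$ over $S$ and $r$ elsewhere. Using the recipe of Section B.1, define the following instances.

- The instance $\theta_j$ uses $\mu_j$, the reward $r_j$, the arms of $z$, and the new arm $(I,Z_j,x)$.
- The instance $\bar\theta$ uses $\mu$, the reward $\bar r$, the arms of $z$, and a new arm with interval $I$, mean first reward $x$ and next-state density $\nu$.

The inequalities (B.1) pass to weak limits. So $\bar\theta$ is a $\mathcal P$-instance, as is $\theta_j$ for large $j$. By construction,
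$$\mu_jr_j\rightharpoonup\mu\bar r,\qquad1_{Z_j}\mu_jr_j\rightharpoonup\zeta\mu\bar r .$$
Given the first step, the density of $(s_2,a_2,R_2)$ in $\theta_j$ is a linear combination, with convergent coefficients, of these two sequences and of $\mu_j$ and $1_{Z_j}\mu_j$, each multiplied by fixed indicators. By (W2), for every fixed $n$ the density of the dataset in $\theta_j$ converges weakly to its density in $\bar\theta$.

We next bound the returns. Since $\xi_t\le m/|I_t|$, each old arm reaches $S$ with probability at most $\omega$. In $\theta_j$ and $\bar\theta$, every first action outside the new arm therefore yields at most $y+\omega$. In $\bar\theta$, the new arm yields at most $x+\bar v$. This return can be approached in support, because $\bar f$ vanishes where $\mu=0$. Hence $V^*(\bar\theta)=x+\bar v$. Finally, (B.3) or (B.4) gives, for large $j$,
$$x+\int f_j^\vee\nu_j<y+3\omega<1. \tag{B.5}$$

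**Step 4: the procedure is misled.** For an estimator, $V^*(\bar\theta)>y+\epsilon/8\ge1+3\kappa$. By consistency, $\mathbb E\hat V_n>1+\kappa$ in $\bar\theta$ for some $n>N$. The same inequality then holds in $\theta_j$ for large $j$.

For an algorithm, missing the new arm in $\bar\theta$ costs at least $x+\bar v-y-\omega>0$. By consistency, there is $n>N$ with $p:=\mathbb E_{\bar\theta}\,\mathbb P^{\hat\pi_n}(U\in I)\ge3/4$. The corresponding probability in $\theta_j$ tends to $p$.

We claim that the expected second reward collected through the new arm in $\theta_j$ has limit superior at most $p(\bar v-\epsilon/8)$. In Case A this follows from (B.3), because $f_j$ does not depend on the action. In Case L, consider the fixed integrable function
$$(\text{dataset},s,a)\longmapsto\mathbb P^{\hat\pi_n}(U\in I)\,\hat\pi_{n,2}(a|s),$$
averaged over the algorithm's randomness. The reward in question is its integral against the tensor product of the dataset density and $\nu_jf_j$. The claim follows from (W2) and (B.4).

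In both cases, since $x+\bar v<1$,
$$\limsup_j\mathbb E_{\theta_j}J(\hat\pi_n)\le(1-p)+p(1-\epsilon/8)\le1-3\kappa .$$

**Step 5: discretization.** Fix a large $j$. Approximate $Z_j$ in measure by finite unions of dyadic cubes. Over $S$, replace $r_j$ by its averages on finer and finer dyadic grids, rounded down to nearby nonnegative rationals. The law of the dataset converges in total variation.

The maximum over actions of the discretized reward is at most the cell average of $r_j^\vee$, which converges to $r_j^\vee$ in $L^1$. So the bounds (B.5), and (B.3) in Case A, persist for fine grids. The bound $y+\omega$ on the old arms is unchanged. In Case A, Step 4 used only these bounds and the law of the dataset. In Case L, the return of each policy with densities converges by dominated convergence, and so does its expectation.

We obtain an extension $z'$ of $z$ with $y'=y+3\omega$, $N'=n$ and small $\delta'$. It fits $\mu_j$ and satisfies (B.2). This contradicts the fact that $z$ is terminal for $\mu_j$. ∎

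## C Proof of Theorem 4.2

### C.1 A rate implies (Hyb)

Let $\mathcal Q_m$ consist of those $\mu\in\mathcal P$ with $\|\mu\|_\infty\le m$ and
$$\mathbb P_\mu\big(\|\hat\mu_n-\mu\|_1\le m\epsilon_n\big)\ge3/4\qquad\text{for all }n\ge m .$$
These classes increase to $\mathcal P$. Suppose that $\mu_j\in\mathcal Q_m$ and $\mu_j\rightharpoonup\mu\in\mathcal P$. Enlarge $m$ so that $\mu\in\mathcal Q_m$, and fix $n\ge m$.

By (W2), the event $\{\|\hat\mu_n-\mu\|_1\le m\epsilon_n\}$ has probability above $1/2$ under $\mu_j$ for large $j$. It therefore meets the event $\{\|\hat\mu_n-\mu_j\|_1\le m\epsilon_n\}$. Hence $\limsup_j\|\mu_j-\mu\|_1\le2m\epsilon_n$. Letting $n\to\infty$ gives
$$\|\mu_j-\mu\|_1\to0. \tag{C.1}$$
Since $\iint\rho_j|\beta_j-\beta|\le2\|\mu_j-\mu\|_1$, each $\mathcal Q_m$ is $(0,1)$-stable. This proves (a). With Theorem 4.1(b), it also proves (2)⇒(1) in (b).

### C.2 Compactness implies a rate

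Let $E_l$ denote averaging on the dyadic grid of level $l$. These operators are $L^1$ contractions that converge strongly to the identity, so they converge uniformly on compact sets. The histogram of Algorithm 1, at its level $l_n$, has expected $L^1$ error at most
$$n^{-1/4}+\|\mu\|_X\sup_{\|f\|_X\le1}\|f-E_{l_n}f\|_1 .$$
This proves (3)⇒(2).

### C.3 Consistency implies compactness

We first record a way to find imitations inside any countable cover.

**Lemma C.1.** *Let $\mathbf j\mapsto\mu_{\mathbf j}\in\mathcal P$ be defined on $(\mathbb N\cup\{\infty\})^{\mathbb N}$ and take coordinatewise convergence to weak convergence. For every countable cover of $\mathcal P$, there are a member $\mathcal Q$, a finite string $(j_1,\dots,j_l)$, and densities $\mu_j\in\mathcal Q$ from this family, such that the index of $\mu_j$ begins with that string followed by $j$ copies of $j$. In particular, $\mu_j\rightharpoonup\mu_{(j_1,\dots,j_l,\infty,\infty,\dots)}$.*

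*Proof.* By Baire's theorem, for some $\mathcal Q$ the set $\{\mathbf j\in\mathbb N^{\mathbb N}:\mu_{\mathbf j}\in\mathcal Q\}$ is dense in a cylinder. It therefore meets every subcylinder of that cylinder. ∎

Suppose that the unit ball of $X$ is not compact in $L^1$. We show that (Hyb) fails.

Take $f_j$ in the ball with no $L^1$-convergent subsequence. By the Young measure theorem (Ball, 1989), there are a subsequence and a measurable family of probability measures $(\Lambda_x)_{x\in\Omega}$ such that $\Phi(f_j)\rightharpoonup\int\Phi\,d\Lambda_x$ for every continuous $\Phi$. If almost all $\Lambda_x$ were point masses, the choices $\Phi(t)=t$ and $\Phi(t)=t^2$ would give convergence in $L^2$. Hence there are $t_1<t_2$, $\lambda>0$, and a set $E$ of positive measure on which
$$\Lambda_x\big((-\infty,t_1)\big)\ge\lambda,\qquad\Lambda_x\big((t_2,\infty)\big)\ge\lambda .$$

After shrinking $E$, choose a smooth probability density $b(a)$ that vanishes near $E$. Choose smooth functions $\chi_m:\Omega\to[0,1]$ whose supports are disjoint from each other and from that of $b$, such that each $E_m=E\cap\{\chi_m=1\}$ has positive measure. Choose polynomials $\Phi_m$ that, on a compact interval containing the values of all $f_j$, are nonnegative, at most $1/m$ below $t_1$, and at least $1$ above $t_2$. Put
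$$h_{m,j}=\chi_m\Phi_m(f_j),\qquad h_{m,\infty}=\chi_m\int\Phi_m\,d\Lambda_x .$$

For fixed $m$, the functions $h_{m,j}$ are bounded in $X$. Closed balls of $X$ are convex and closed in $L^1$, hence weakly closed. So $h_{m,\infty}\in X$ as well. Choose $\delta_m>0$ such that every $\delta_mh_{m,j}$ has norm at most $2^{-m}$ in both $X$ and $L^\infty$. Let $\mu_{\mathbf j}$ be the density proportional to
$$b+\sum_m\delta_mh_{m,j_m}.$$
At every state, the integral of this function over actions lies in $[1,2]$. The family lies in $\mathcal P$ and satisfies the hypothesis of Lemma C.1.

Suppose that $\mathcal P$ has a cover as in (Hyb) with $\epsilon<\lambda/4$. Apply Lemma C.1 to obtain $\mathcal Q$, $l$, and $\mu_j\rightharpoonup\mu=\rho\beta$. Let $K$ be the constant of $\mathcal Q$, and fix $m>\max\{l,4K/\lambda\}$. On $E_m$ we have $\beta\ge\delta_m\lambda/2$. For large $j$, on $E_m\cap\{f_j<t_1\}$ we have
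$$K\beta_j\le K\delta_m/m\le\beta/2 .$$

Choose a set $Z$ of states, of positive measure, on which $\int1_{E_m}\beta\,da$ is bounded away from zero. Take $\zeta_j=\zeta=1_Z$. Let $g=1_{E_m}/\int1_{E_m}\beta\,da$ over $Z$, and $g=1$ elsewhere. Then $\nu_j\ge1_Z/(2|Z|)$, and so
$$\liminf_j\int\mathsf L_K(g,\beta,\beta_j)\,\nu_j\ \ge\ \frac1{4|Z|}\liminf_j\int_{Z\times\mathcal A}g\beta\,1\{f_j<t_1\}\ \ge\ \frac\lambda4 .$$
The last inequality follows by approximating the indicator of $(-\infty,t_1)$ from below by continuous functions. This contradicts stability. By Theorem 4.1(b), we have proved (1)⇒(3). ∎

## D Proof of Proposition 5.1

Write $s^{(1)}$ and $a^{(1)}$ for the first coordinates of the state and the action.

**(i) and (ii).** Take $b(a)=1$ for (i) and $b(a)=2a^{(1)}$ for (ii). Choose continuous functions $\psi_m(a)$, supported in $2^{-m}<a^{(1)}<2^{1-m}$, with $\int\psi_m=0$ and $|\psi_m|\le\eta b$. Require also that $\psi_m=\eta b$ on a set $C_m$ of positive measure. Put
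$$\mu_{\mathbf j}(s,a)=b(a)+\sum_{m:\,j_m<\infty}\psi_m(a)\cos\big(2\pi j_ms^{(1)}\big).$$
These densities lie in the respective class and have $\rho=1$. By the Riemann–Lebesgue lemma, they satisfy the hypothesis of Lemma C.1.

Given any countable cover, take the sequence supplied by that lemma. Let $m=l+1$, $\zeta_j=\zeta=1$, and $g=1_{C_m}/\int_{C_m}b$. Then $\mathsf A(g,\beta,\beta_j)=\eta|\cos(2\pi js^{(1)})|$, which has mean $2\eta/\pi$. Thus (Adv) fails, and so does (Hyb).

**(iii).** Fix $t>0$. Cover the class by the sets $\{\mu:\|\log\mu-c\|_\infty\le t\}$, where $c$ ranges over a countable dense subset of $C(\Omega)$. Weak limits obey the same bounds, so every imitation satisfies $e^{-4t}\le\beta_j/\beta\le e^{4t}$. Each set is therefore $(e^{4t}-1,\,e^{4t})$-stable, which proves (Hyb).

Now use the family from (i) with $2^{-m}\psi_m$ in place of $\psi_m$. Its members are continuous and strictly positive. By Lemma C.1, some member of any countable cover contains a sequence that converges weakly within the class but not in $L^1$. By (C.1), the class admits no rate.

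**(iv).** If $\beta_j(a)\rightharpoonup\beta(a)$, then $\mathsf A(g,\beta,\beta_j)\to0$ at every state. In an imitation the $\nu_j$ are eventually uniformly bounded, so dominated convergence gives $\int\mathsf A\,\nu_j\to0$. The cover by the sets $\{\|\mu\|_\infty\le m\}$ thus proves (Adv).

For the failure of (Hyb), run the construction of Section C.3 with $X=L^\infty$ and $f_j=\cos(2\pi ja^{(1)})$, choosing $E$ and the $\chi_m$ independent of the state. Every density in the resulting family lies in class (iv), so the same contradiction applies. ∎
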